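# Counting the Answer Sets of Finitely Ambiguous Guarded Hybrid Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A guarded hybrid (g-hybrid) knowledge base pairs an ontology, here in the Description Logic $\mathcal{DLRO}^{-\{\le\}}$, with a guarded logic program. Over each model of the ontology the program has some number of answer sets. We call the knowledge base *finitely ambiguous* if this number is always finite, and show that this property is 2-EXPTIME-complete. For finitely ambiguous knowledge bases, we decide in 2-EXPTIME whether a given polynomial identity between numbers of answer sets holds over all models. It follows, for arbitrary g-hybrid knowledge bases, that deciding whether every model has *exactly one* answer set is 2-EXPTIME-complete, like satisfiability checking. Deciding whether every model has *at least one* is harder: it is undecidable in general, and 3-EXPTIME-complete under finite ambiguity.

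## 1 Introduction

Hybrid knowledge bases combine a Description Logic (DL) ontology with nonmonotonic rules. In $\mathcal{DL}$+*log* (Rosati 2006), and in the g-hybrid knowledge bases of Heymans et al. (2008a), a model consists of a model of the ontology and an answer set of the rules over it. G-hybrid knowledge bases allow DL atoms as guards, so that the rules also draw conclusions about anonymous individuals. For the DL $\mathcal{DLRO}^{-\{\le\}}$, Heymans et al. prove that satisfiability checking is 2-EXPTIME-complete.

Satisfiability asks whether *some* model of the ontology has an answer set. The author of the rules often wants to know what happens over *every* model. If a model has no answer set, the rules have silently strengthened the ontology. If it has several, the rules have not defined their predicates.

The motivating example of Heymans et al. shows both effects. Its ontology says that every fraternity member is a drinker with a buddy who is again a member. With shortened names, the program is

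$$
\begin{aligned}
\mathit{problem}(X)&\leftarrow \mathit{Drinker}(X),\ \mathit{not}\ \mathit{social}(X)\\
\mathit{social}(X)&\leftarrow \mathit{Drinker}(X),\ \mathit{buddy}(X,Y),\ \mathit{not}\ \mathit{problem}(Y)\\
\mathit{Member}(\mathit{John})&\leftarrow
\end{aligned}
$$

A model in which John is not a member has no answer set. The one-element model in which he is a member and his own buddy has two. In one of them he is a problem drinker, contrary to the intended conclusion. Now drop the fact, and let the ontology say instead that only seniors have buddies and that no buddy is a senior. Then every model has exactly one answer set, although the rules are neither stratified nor weakly safe.

We ask what can be decided about the number of answer sets as a function of the model. Our main result concerns *finitely ambiguous* knowledge bases, where this number is always finite. For these, polynomial identities between such functions are decidable in 2-EXPTIME. Since finite ambiguity can be tested within the same bound, we obtain the first two rows of the following table. The last row shows that asking for the exact number is easier than asking whether it is positive.

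| Every model of the ontology has … | arbitrary g-hybrid | finitely ambiguous |
|---|---|---|
| finitely many answer sets | 2-EXPTIME-complete | always true |
| exactly one answer set | 2-EXPTIME-complete | 2-EXPTIME-complete |
| at least one answer set | undecidable | 3-EXPTIME-complete |

The undecidability entry follows directly from Lutz et al. (2007). To our knowledge the completeness results are new. The main result also decides equivalence with hidden predicates, provided that one of the two knowledge bases is finitely ambiguous.

The upper bound avoids complementation. We write the number of answer sets as a signed sum of $0/1$-valued functions that are multiplicative under gluing. Distinct functions of this kind are linearly independent, so an identity holds only if equal terms cancel. Recognizing equal terms leads back to a problem of the original kind, and an induction on suitably chosen cyclic structures removes this circularity.

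Section 2 fixes notation and Section 3 characterizes finite ambiguity. Section 4 translates programs into labelling problems on graphs, and Section 5 decides identities between these. Section 6 derives the complexity results. Related work is discussed in Section 7 and open questions in Section 8.

## 2 Preliminaries

### 2.1 Guarded Programs

A *rule* $\alpha\leftarrow\beta$ consists of finite sets of function-free literals. We write $\alpha^+,\beta^+$ for the atoms occurring positively and $\alpha^-,\beta^-$ for those under *not*. The set $\alpha^+$ contains at most one atom, which is not an equality. A rule $q(\vec t\,)\lor \mathit{not}\ q(\vec t\,)\leftarrow$ is *free*. A finite program is *guarded* if every non-free rule with variables has a *guard*, an atom in $\beta^+$ that contains all of them. Equalities may be guards, and we omit the guard $X=X$. Distinct constants may denote the same element.

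Fix a finite signature $\tau$ containing all constants in use and some *input predicates*. The other predicates are *rule predicates*. Given a $\tau$-structure $I$ of any cardinality, ground a program $P$ over its domain and evaluate all input and equality literals in $I$. For a set $M$ of ground rule atoms, the *reduct* contains $\alpha^+\leftarrow\beta^+$ for each remaining ground rule with $\alpha^-\subseteq M$ and $\beta^-\cap M=\emptyset$.

The set $M$ is an *answer set over $I$* if it is the least model of its reduct. Equivalently, $M$ satisfies all ground rules and each of its atoms has a finite derivation from the reduct. We write $\#_P(I)$ for the number of answer sets. If $P$ and $Q$ share no rule predicate, then $\#_{P\cup Q}=\#_P\cdot\#_Q$.

### 2.2 G-hybrid Knowledge Bases

The DL $\mathcal{DLRO}^{-\{\le\}}$ has $n$-ary roles, nominals, Boolean operations, projections of roles, and restrictions of a role position to a concept. Role complements are taken within a relation $\top_n$ that contains all $n$-ary roles. It includes $\mathcal{ALC}$. A *g-hybrid knowledge base* is a pair $(\Sigma,P)$ of a finite set of axioms in this DL and a guarded program. The input predicates are the concept and role names of $\Sigma$ and the relevant $\top_n$. Models of $(\Sigma,P)$ are models $I$ of $\Sigma$ together with answer sets of $P$ over $I$.

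Heymans et al. (2008a) translate $\Sigma$ into a guarded program $\Phi(\Sigma)$ of polynomial size, with arities counted in unary. It consists of free rules for the input predicates, nonrecursive definitions of new predicates for the complex expressions, and constraints. Let $\Phi_0(\Sigma)$ be this program without its free rules. It has one answer set over each model of $\Sigma$ and none over any other $\tau$-structure. Thus, for $P_\Sigma=P\cup\Phi_0(\Sigma)$,

$$\#_{P_\Sigma}(I)=\begin{cases}\#_P(I)&\text{if } I\models\Sigma,\\ 0&\text{otherwise.}\end{cases}$$

We can therefore work with guarded programs over all $\tau$-structures.

## 3 Finitely Ambiguous Knowledge Bases

**Definition 1.** A guarded program $P$ is *finitely ambiguous* if $\#_P(I)$ is finite for every $I$. A knowledge base $(\Sigma,P)$ is finitely ambiguous if $P_\Sigma$ is.

An element is *named* if a constant denotes it, and *anonymous* otherwise. For a ground atom or rule $A$, let $\mathrm{an}(A)$ be its set of anonymous elements. The *named part* of $M$ is the set of expressions $p(\vec c\,)$, with $\vec c$ a tuple of constants, that are true in $M$.

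An atom $A$ is *anchored* if $|\mathrm{an}(A)|\le1$, or if $\mathrm{an}(A)\subseteq\mathrm{an}(B)$ for some true input atom $B$. A set of atoms is anchored if all its members are. Without free rules, every answer set is anchored, by induction on derivations.

**Theorem 1.** *A guarded program is finitely ambiguous iff any two answer sets over the same structure with the same named part are equal. In that case all its answer sets are anchored.*

*Proof.* There are finitely many named parts, which gives one direction. Conversely, let $M_0\ne M_1$ be answer sets over $I$ with the same named part. Glue infinitely many copies of $I$ along the named elements, and choose $M_0$ or $M_1$ on each copy. An instance of a non-free rule with a true guard lies within one copy, so all rules are satisfied. Each atom has a derivation within its copy. This gives infinitely many answer sets.

For the last claim, suppose that an answer set $M$ over $I$ has an unanchored atom $A$. Let $\mathcal F$ consist of the sets of at most one anonymous element and all subsets of the sets $\mathrm{an}(A')$ with $A'$ true in $I$ or $M$. Choose a maximal $B\in\mathcal F$ containing $\mathrm{an}(A)$. Then $|B|\ge2$, and $B$ equals $\mathrm{an}(A')$ for some $A'\in M$ but for no true input atom $A'$.

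Replace each anonymous element $a$ by two copies $(a,0),(a,1)$. A *lift* of a set, atom or ground rule chooses one copy for each of its anonymous elements. Let $I'$ contain all lifts of true input atoms, and $M_0$ all lifts of atoms in $M$. Let $M_1$ be $M_0$ without the atoms whose anonymous set is $B\times\{0\}$. We show that both are answer sets over $I'$. Since they differ and have the same named part, the program is not finitely ambiguous.

Call all lifts of members of $\mathcal F$ *admissible* for $M_0$, and all except $B\times\{0\}$ admissible for $M_1$. By maximality of $B$, subsets of admissible sets are admissible. On an admissible set together with the named elements, the projection from $(I',M_j)$ to $(I,M)$ is therefore a partial isomorphism. Every instance of a non-free rule with a true guard has an admissible anonymous set. Hence $M_j$ satisfies all rules.

Finally, let an atom of $M$ be derived by the instance $r$. Each lift of this atom in $M_j$ extends to a lift of $r$ with an admissible anonymous set: choose copy $1$ for every additional element. By induction on derivations, all atoms of $M_j$ are derivable. ∎

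Thus a program is finitely ambiguous exactly when its choices about named individuals determine everything else.

## 4 Translation to Systems on Networks

We begin with an example. Take the rules $\mathit{reach}(X)\leftarrow \mathit{Goal}(X)$ and $\mathit{reach}(X)\leftarrow \mathit{next}(X,Y),\mathit{reach}(Y)$. On a single edge $\mathit{next}(a,b)$ without goals, they have the models $\emptyset$, $\{\mathit{reach}(a)\}$ and $\{\mathit{reach}(a),\mathit{reach}(b)\}$. On a cycle without goals we can consistently choose the last model for every edge. This does not give an answer set, because we can also consistently choose smaller models of the reducts, namely $\emptyset$ everywhere. A system records these two levels of local information.

### 4.1 Systems

An *alphabet* consists of finite sets $\Lambda$ of node labels and $\Gamma$ of edge labels. Each edge label prescribes the labels of its source and target. A *network* is a directed multigraph labelled accordingly. It may be infinite and may have loops. It is *connected* if it is nonempty and connected as an undirected graph.

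**Definition 2.** A *system* $\mathcal A$ specifies:

- for each $\lambda\in\Lambda$, a finite set $At_\lambda$ of atoms and a family of subsets of it, the *types* of $\lambda$;
- for each type $t$, a family $\mathrm{Cl}(t)$ of *closed* subsets of $t$, which contains $t$ and is closed under intersection;
- for each edge label $\gamma$ from $\lambda$ to $\mu$, a set of *links* in $At_\lambda\times At_\mu$.

Sets $X,Y$ *agree along* $\gamma$ if $A\in X\Leftrightarrow B\in Y$ for all its links $(A,B)$. A *labelling* $f$ of a network assigns to each node a type of its label, with agreement along all edges. A *sublabelling* of $f$ assigns to each node $v$ a member of $\mathrm{Cl}(f(v))$, again with agreement along all edges. A *solution* is a labelling that is its own only sublabelling.

Types of different labels count as different. We write $\#_{\mathcal A}(G)$ for the number of solutions on $G$, and call $\mathcal A$ *unambiguous* if this number is always at most one. The *product* $\mathcal A\times\mathcal B$ takes disjoint unions of atoms and links, and pairs of types and of closed sets. Its solutions are the pairs of solutions.

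Let $m$ bound the sizes $|At_\lambda|$. We call an algorithm *feasible* if it runs in time $2^{m^{O(1)}}$ times a polynomial in the size of its input, including the alphabet.

Sublabellings are closed under pointwise intersection, so every labelling $f$ has a least one, $f_{\min}$. A node $v$ is *founded* if $f_{\min}(v)=f(v)$. Homomorphisms of networks preserve labels and endpoints. A homomorphism $h$ is a *cover* if it is surjective on nodes and every edge leaving or entering $h(v)$ lifts to an edge leaving or entering $v$, respectively.

**Lemma 1.** *Let $h:G\to G'$ be a homomorphism, $f'$ a labelling of $G'$, and $f=f'\circ h$. Then $f_{\min}(v)\subseteq f'_{\min}(h(v))$, with equality if $h$ is a cover.*

*Proof.* The function $f'_{\min}\circ h$ is a sublabelling of $f$. For a cover, put $g(v')=\bigcap_{h(v)=v'}f_{\min}(v)$. An atom missing from $g(v')$ is missing at some $v$ over $v'$. Lifting an edge to $v$ shows that every atom linked to it is missing from $g$ at the other endpoint. So $g$ is a sublabelling of $f'$, which gives the reverse inclusion. ∎

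A type is *realizable* if it occurs in a solution. For a set $R$ of types, let $J(R)$ be the network with nodes $R$ and a $\gamma$-edge from $t$ to $s$ whenever they agree along $\gamma$. The identity is a labelling of $J(R)$.

**Lemma 2.** *The set $R$ of realizable types is feasibly computable, and the identity is a solution on $J_{\mathcal A}:=J(R)$.*

*Proof.* Start with all types and repeatedly delete the unfounded nodes of $J(R)$. A solution with values in $R$ defines a homomorphism to $J(R)$, so by Lemma 1 its values are never deleted. When the process stops, the identity is a solution. ∎

### 4.2 The System of a Program

Let $w\ge1$ bound all arities. The node labels are, up to isomorphism, the $\tau$-structures with a distinguished $w$-tuple that lists all anonymous elements, subject to one condition: there is at most one anonymous element, or some true input atom contains them all. An edge label from $\lambda$ to $\mu$ is a partial isomorphism that is defined on all named elements and respects the constants.

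For a guarded program $P$, define $\mathcal A_P$ as follows. The set $At_\lambda$ consists of the rule atoms over $\lambda$. The types are the models $t$ of the grounding of $P$ over $\lambda$. The family $\mathrm{Cl}(t)$ consists of the subsets of $t$ satisfying the reduct for $t$; it is closed under intersection because the reduct is Horn. Links join atoms that correspond under the partial isomorphism. For a named part $Z$, the system $\mathcal A_{P,Z}$ retains only the types with named part $Z$.

Here $m$ is at most exponential, and the alphabet and the number of named parts are at most doubly exponential. Feasible algorithms therefore run in doubly exponential time. For bounded arity, each of these bounds drops by one exponential.

A network *presents* $I$ if there are embeddings $e_v$ of its node labels into $I$ such that:

1. every element and every true input atom lies in the image of some $e_v$;
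2. elements matched by an edge have the same image;
3. any set contained in the images of $e_u$ and $e_v$ is matched along every edge of some undirected path from $u$ to $v$.

Every $I$ has a connected presentation. Take a node for each embedding of a label, and join any two nodes by an edge that matches their common elements.

Conversely, every network that is a tree presents the structure obtained by gluing its labels along its edges. Indeed, two elements are identified exactly when they are matched along the unique path between their nodes. This gives condition 3. Since the edges are partial isomorphisms, it also shows that each label embeds.

**Theorem 2.** *If $G$ presents $I$, then the solutions of $\mathcal A_P$ on $G$ correspond bijectively to the anchored answer sets of $P$ over $I$.*

*Proof.* The anchored atoms are exactly the atoms lying in the image of some $e_v$. By conditions 2 and 3, sets of anchored atoms correspond to families of local sets that agree along all edges.

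Let $M$ be anchored, and consider a ground rule that lies in no image. If the rule is not free, its guard is false in $I$ and $M$. If it is free, its atom is not in $M$, so it contributes nothing to the reduct. Such rules can thus be ignored, both for $M$ and for its subsets. It follows that $M$ satisfies the program iff it corresponds to a labelling. Likewise, a subset of $M$ satisfies the reduct iff it corresponds to a sublabelling. ∎

Every connected network $G$ has a universal covering tree $\widehat G$, whose automorphisms act transitively on each fibre. By Lemma 1, solutions lift from $G$ to $\widehat G$.

**Corollary 1.** *Let $P_1,\dots,P_r$ be finitely ambiguous. Then all systems $\mathcal A_{P_i,Z}$ are unambiguous. For every structure $I$ there is a connected network $G$, and for every connected network $G$ there is a structure $I$, such that*

$$\#_{P_i}(I)=\sum_Z\#_{\mathcal A_{P_i,Z}}(G)\qquad(1\le i\le r).$$

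*Proof.* Two solutions of $\mathcal A_{P_i,Z}$ on one network would differ on a component and lift to its covering tree. Theorem 2 would give two answer sets with named part $Z$, contrary to Theorem 1.

By Theorems 1 and 2, the equation holds whenever $G$ is a connected presentation of $I$. It remains to see that an unambiguous system has equally many solutions on $G$ and $\widehat G$. We know that solutions lift. Conversely, a solution on $\widehat G$ is unique, hence constant on fibres. It therefore comes from a labelling of $G$, which is a solution by Lemma 1. ∎

## 5 Identities between Unambiguous Systems

### 5.1 Finding the Solution

Let $L$ assign to each node of $G$ a set of types of its label. The network $G[L]$ has the nodes $(v,t)$ with $t\in L(v)$. Over each edge from $u$ to $v$, it has an edge from $(u,t)$ to $(v,s)$ whenever $t$ and $s$ agree along that edge. We give $G[L]$ the labelling $(v,t)\mapsto t$.

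Call $L$ *consistent* if every edge leaving or entering $v$ lifts correspondingly to every $(v,t)$. Every $L$ has a greatest consistent part. Define $L_0$ as the greatest consistent part of the assignment of all types. Define $L_{k+1}$ as the greatest consistent part of

$$F_k(v)=\{t\in L_k(v): (v,t)\text{ is founded in }G[L_k]\}.$$

Let $N$ be the square of the total number of types.

**Lemma 3.** *An unambiguous system has a solution on $G$ iff $L_{N+1}(v)\neq\emptyset$ for all $v$. In that case $L_{N+1}(v)=\{f(v)\}$ for the solution $f$. On finite networks, the solution is thus feasibly computable.*

*Proof.* A solution contained in $L_k$ defines a homomorphism $G\to G[L_k]$. By Lemma 1 it is contained in $F_k$, and hence in $L_{k+1}$.

Let $R_k$ be the set of pairs $(t,s)$ such that $t,s\in L_k(v)$ for some $v$. These sets decrease, so $R_k=R_{k+1}$ for some $k\le N$. Form a network $H$ on the triples $(v,t,s)$ with $t,s\in L_k(v)$, taking edges over those of $G$ whenever both components agree. Form a network $H'$ on $R_k$, taking all edges along which both components agree.

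By consistency, $(v,t,s)\mapsto(v,t)$ is a cover $H\to G[L_k]$. The map $(v,t,s)\mapsto(t,s)$ is a homomorphism $H\to H'$. For each $(t,s)\in R_k$ there is a node $v$ with $t,s\in L_{k+1}(v)$, and then $(v,t)$ is founded in $G[L_k]$. Applying Lemma 1 to both maps shows that the first projection is a solution on $H'$. By symmetry, so is the second. Unambiguity gives $t=s$ for all pairs.

Consequently $|L_N(v)|\le1$ for all $v$. If $L_{N+1}$ is nowhere empty, it equals $L_N$ and is a labelling all of whose nodes are founded. ∎

The *profile* of a node $v$ consists of its label, the sets $L_k(v)$ for $k\le N+1$, and the values $D_k(v,t)$ of the least sublabelling of $G[L_k]$ for $k\le N$. For several systems, it contains these data for each. Profiles depend only on the component of the node. On a connected network, a consistent assignment is empty everywhere or nowhere. So a single profile tells which of the unambiguous systems have solutions on that component.

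**Lemma 4.** *For finitely many systems over one alphabet, there is a finite network containing every profile that occurs in any network. It is computable in time exponential in a feasible bound.*

*Proof.* A *candidate* is any collection of data of the shape of a profile, with $D_k(t)\in\mathrm{Cl}(t)$ and $L_{k+1}\subseteq F_k:=\{t\in L_k:D_k(t)=t\}$. Put all types of the label in $F_{-1}$. For a set $R$ of candidates, let $G_R$ have nodes $R$. It has a $\gamma$-edge from $p$ to $q$ if, for all systems and all $k$:

- every type in $L_k(p)$ agrees along $\gamma$ with a type in $L_k(q)$, and conversely;
- $D_k(p,t)$ and $D_k(q,s)$ agree along $\gamma$ whenever $t$ and $s$ do.

The declared $L_k$ is then consistent on $G_R$, and the declared $D_k$ is a sublabelling of $G_R[L_k]$. Call $p$ *correct* if, at $p$ and for all $k$, the declared $L_k$ equals the greatest consistent part of the declared $F_{k-1}$, and the declared $D_k$ equals the least sublabelling of $G_R[L_k]$.

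If $R$ contains all profiles of a network $G$, then taking profiles is a homomorphism $G\to G_R$. Consistent assignments and sublabellings pull back along it. Since the true $L_k$ are greatest and the true $D_k$ are least on $G$, these profiles are correct in $G_R$.

Start with all candidates and repeatedly delete the incorrect ones. No occurring profile is deleted. At the end, induction on $k$ shows that each node has its declared profile. The time is polynomial in the number of candidates and the size of the systems. ∎

### 5.2 Characters

Fix an unambiguous system $\mathcal A$ and a label $\lambda$. A *rooted network* has a distinguished node labelled $\lambda$. Write $K\oplus K'$ for the disjoint union with the roots identified.

Let $t$ be a realizable type of $\lambda$, and let $J_t$ be $J_{\mathcal A}$ rooted at $t$. A *$t$-solution* of $K$ is a labelling with root value $t$ that has no other sublabelling with root value $t$. In effect, the atoms at the root are given as facts.

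Labellings and sublabellings of $K\oplus K'$ are pairs of those of $K$ and $K'$ with the same root value. Hence the $t$-solutions of $K\oplus K'$ are the pairs of $t$-solutions. Moreover, a $t$-solution of $K$ and the identity on $J_t$ form a solution of $K\oplus J_t$: a sublabelling must be full on $J_t$, hence at the root, hence on $K$. So $K$ has at most one $t$-solution, and for finite $K$ we find it by applying Lemma 3 to $K\oplus J_t$.

Let $\mathrm{Cl}_K(t)$ be the set of root values of the sublabellings of the $t$-solution, or $\emptyset$ if there is none. This family is closed under intersection. For finite $K$ it is feasibly computable, by finding for each $X$ the least sublabelling whose root value contains $X$. Furthermore,

$$\mathrm{Cl}_{K\oplus K'}(t)=\mathrm{Cl}_K(t)\cap \mathrm{Cl}_{K'}(t).$$

**Definition 3.** A *chain with top $t$* is a subfamily $\mathcal X\subseteq\mathrm{Cl}(t)$ that contains $t$ and is linearly ordered by inclusion. Its *character* $\chi_{\mathcal X}$ has value $1$ on $K$ if $\mathcal X\subseteq\mathrm{Cl}_K(t)$, and value $0$ otherwise.

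Thus $\chi_{\mathcal X}(K\oplus K')=\chi_{\mathcal X}(K)\,\chi_{\mathcal X}(K')$, and every character has value $1$ on an isolated root.

**Lemma 5.** *The sum*

$$S_t(K)=\sum_{\mathcal X\text{ with top }t}(-1)^{|\mathcal X|-1}\chi_{\mathcal X}(K)$$

*is $1$ if $K$ has a solution with root value $t$, and $0$ otherwise.*

*Proof.* Such a solution exists iff $\mathrm{Cl}_K(t)=\{t\}$, and then only the chain $\{t\}$ contributes. If $\mathrm{Cl}_K(t)$ is empty, nothing contributes. Otherwise it has a least member $X\ne t$. Adding or removing $X$ pairs the contributing chains with opposite signs. ∎

**Lemma 6.** *A linear combination of characters, possibly of different systems, vanishes on all rooted networks iff the coefficients sum to zero in each class of equal characters. The same holds with all functions restricted to connected rooted networks.*

*Proof.* Collect equal characters, and suppose that some have nonzero coefficients. Among these choose $\chi$ with inclusion-minimal support. For each other $\chi'$ among them, choose a network on which $\chi=1$ and $\chi'=0$. On the $\oplus$-sum of these networks only $\chi$ contributes, so the combination does not vanish. The operation $\oplus$ preserves connectedness. The converse is immediate. ∎

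### 5.3 Comparing Characters

Extend the alphabet by a copy $*$ of $\lambda$, with copies of the edge labels for all ways of replacing endpoints $\lambda$ by $*$. For a network $H$ over this alphabet, let $H^\circ$ result from merging all $*$-nodes into one root labelled $\lambda$. If there are none, add an isolated root. Every rooted network has the form $H^\circ$.

**Lemma 7.** *For each chain $\mathcal X$ of $\mathcal A$, one can feasibly construct a system $\mathcal A^{\mathcal X}$ with $\#_{\mathcal A^{\mathcal X}}(H)=\chi_{\mathcal X}(H^\circ)$ for all $H$.*

*Proof.* Let the chain be $X_1\subset\dots\subset X_k=t$, so that $k\le m+1$. Use $k$ copies of all atoms and links. At a label in $\Lambda$, the types are the tuples $(Y_1,\dots,Y_k)$ where $Y_k$ is a type of $\mathcal A$ and all $Y_i\in\mathrm{Cl}(Y_k)$. The closed subsets of such a tuple are the componentwise smaller or equal tuples of members of $\mathrm{Cl}(Y_k)$. At $*$, the only type is $(X_1,\dots,X_k)$, and it has no other closed subset.

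A solution then consists of a $t$-solution of $H^\circ$ and, for each $i<k$, its least sublabelling with root value $X_i$. These are unique, and they exist iff $\chi_{\mathcal X}(H^\circ)=1$. ∎

We also need evidence that a character has value $0$. Let $\mathcal Y$ be a chain of an unambiguous system $\mathcal D$, with top $s$ of label $\lambda$. Let $H^s$ result from replacing each $*$-node of $H$ by the root of its own copy of $J_s$. We define *test systems* for $\mathcal Y$, in which some types of $*$ are marked *bad*.

- The system $\mathcal D_J$ equals $\mathcal D$ on $\Lambda$. Its types at $*$ are the realizable $s'$ with $\mathrm{Cl}_{J_s}(s')\ne\emptyset$, with this family as their closed sets. A type $s'\neq s$ is bad.
- For $Y\in\mathcal Y\setminus\{s\}$, the system $\mathcal D_Y$ equals $\mathcal D^{\{Y,s\}}$ on $\Lambda$. Its types at $*$ are the pairs $(Y',s)$ with $Y\subseteq Y'\in\mathrm{Cl}(s)$. The closed subsets of $(Y',s)$ are the types $(Y'',s)$ with $Y''\subseteq Y'$. A type with $Y'\ne Y$ is bad.

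The solutions of $\mathcal D_J$ on $H$ are exactly the restrictions of the $\mathcal D$-solutions on $H^s$. Indeed, a solution on $H^s$ with value $s'$ at the root of a copy must restrict to the $s'$-solution of that copy, and $\mathrm{Cl}_{J_s}(s')$ lists the root values of its sublabellings.

A solution of $\mathcal D_Y$ consists of the $s$-solution of $H^\circ$, read as a labelling of $H$, and its least sublabelling on $H$ that contains $Y$ at every $*$-node.

Say that $\mathcal X$ *escapes* $\mathcal Y$ if, in the product of $\mathcal A^{\mathcal X}$ with some test system for $\mathcal Y$, a type with bad second component is realizable. This is feasibly decidable by Lemma 2.

**Lemma 8.**

*(a) If $\mathcal X$ escapes $\mathcal Y$, then $\chi_{\mathcal X}\ne\chi_{\mathcal Y}$.*

*(b) If $\chi_{\mathcal X}(H^\circ)=1$, $\chi_{\mathcal Y}(H^\circ)=0$, and $\mathcal D$ has a solution on $H^s$, then $\mathcal X$ escapes $\mathcal Y$.*

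*Proof.* (a) Let $H$ carry a solution of the product that uses a bad type. Then $\chi_{\mathcal X}(H^\circ)=1$. Suppose that also $\chi_{\mathcal Y}(H^\circ)=1$. The $s$-solution of $H^\circ$ and the identities on the copies of $J_s$ form a solution on $H^s$. It is the only one, so no solution of $\mathcal D_J$ on $H$ uses a bad type. Nor does a solution of $\mathcal D_Y$, since $Y\in\mathrm{Cl}_{H^\circ}(s)$. This is a contradiction.

(b) If the solution on $H^s$ has a value other than $s$ at a former $*$-node, use $\mathcal D_J$. Otherwise it induces a labelling of $H^\circ$ with root value $s$. This is an $s$-solution, because a sublabelling with root value $s$ extends to $H^s$. Hence some $Y\in\mathcal Y\setminus\{s\}$ is missing from $\mathrm{Cl}_{H^\circ}(s)$. The least sublabelling on $H$ containing $Y$ at all $*$-nodes must then exceed $Y$ at one of them. Use $\mathcal D_Y$. ∎

### 5.4 Containment and Identities

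Part (b) of Lemma 8 needs a solution on $H^s$. In the next proof, the induction hypothesis supplies it.

**Theorem 3.** *For unambiguous systems $\mathcal A$ and $\mathcal B$, it is feasibly decidable whether every network with an $\mathcal A$-solution has a $\mathcal B$-solution.*

*Proof.* Put $\mathcal C=\mathcal A\times\mathcal B$. For each realizable type $a$ of $\mathcal A$, consider

$$E_a=S_a-\sum_{(a,b)\text{ realizable in }\mathcal C}S_{(a,b)}$$

as a signed sum of characters, with one term for each chain. By Lemma 5, the containment holds iff every $E_a$ vanishes on all rooted networks with the label of $a$.

Call a rooted network *basic* if it consists of the root with one loop, or of the root joined by one edge to a node in a copy of $J_{\mathcal C}$. These networks can be feasibly listed. Call two terms of $E_a$ *adjacent* if their characters agree on all basic networks and neither chain escapes the other. The algorithm accepts iff, for every $a$, the coefficients sum to zero in each connected component of this adjacency relation. There are $2^{m^{O(1)}}$ chains for each label, so the algorithm is feasible.

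Suppose that the containment holds. By Lemma 8(a), terms with equal characters are adjacent. Each component is thus a union of classes of equal characters, and the algorithm accepts by Lemma 6.

Now suppose that the algorithm accepts. A *decorated network* is a finite network with a set of *core* nodes whose removal leaves a disjoint union of copies of $J_{\mathcal C}$, each joined to the core by at most one edge. We prove that a decorated network $G$ with an $\mathcal A$-solution has a $\mathcal C$-solution. The induction is on the number of core nodes, regardless of the number of copies. For an empty core, Lemma 2 applies.

Otherwise, root $G$ at a core node $v$, and let $a$ be its value in the $\mathcal A$-solution. Write

$$G=K\oplus B_1\oplus\dots\oplus B_l,$$

where the $B_i$ are basic and every edge of $K$ at $v$ joins it to another core node. The network $K$ has an $a$-solution. Obtain $H$ from $K$ by deleting $v$ and giving each of its edges a new endpoint labelled $*$. Then $H^\circ=K$.

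We claim that, for the top $s$ of any chain in $E_a$, the system of that chain has a solution on $H^s$.

- If $s=a$, combine the $a$-solution of $K$ with the identities on the copies of $J_a$.
- If $s=(a,b)$, combine it with the first components of the identities on the copies of $J_s$. This gives an $\mathcal A$-solution on $H^s$. The network $H^s$ is decorated, with one core node fewer than $G$. By induction it has a $\mathcal C$-solution.

By Lemma 8(b), adjacent terms therefore have equal characters on $K$. They also agree on the $B_i$, and hence on $G$. Since the coefficients cancel in every component, $E_a(G)=0$. As $S_a(G)=1$, the network $G$ has a $\mathcal C$-solution.

Every finite network is decorated, with all its nodes in the core. So there is no finite counterexample to the containment. An infinite counterexample would have a component that is a counterexample. A profile from that component would occur in the network of Lemma 4, and its component there would be a finite counterexample. ∎

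**Theorem 4.** *For unambiguous systems $\mathcal A_1,\dots,\mathcal A_r$ and integers $c_1,\dots,c_r$, it is feasibly decidable whether $\sum_i c_i\,\#_{\mathcal A_i}(G)=0$ for every connected network $G$.*

*Proof.* Treat each root label separately. Lemma 5 expands the sum into characters. By Lemma 6, it suffices to decide which of them are equal on connected rooted networks.

Let $\mathcal U$ be the system over the extended alphabet with one atom $u$ per label, linked along every edge, and with the single type $\{u\}$. The empty set is closed at every label except $*$. Then $\mathcal U$ has one solution on $H$ if $H^\circ$ is connected, and none otherwise.

Let $\mathcal X$ and $\mathcal Y$ be chains of $\mathcal A_i$ and $\mathcal A_j$. By Lemma 7, $\chi_{\mathcal X}\le\chi_{\mathcal Y}$ on connected rooted networks iff every network with a solution of $\mathcal A_i^{\mathcal X}\times\mathcal U$ has a solution of $\mathcal A_j^{\mathcal Y}$. Both systems are unambiguous and have $O(m^2)$ atoms per label. Apply Theorem 3. ∎

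## 6 Complexity Results

For the first lower bounds we use the following result of Grädel (1999): satisfiability in the relational guarded fragment is 2-EXPTIME-complete, and EXPTIME-complete for bounded arity. Throughout, the bound on the arity is a constant of at least two.

A guarded sentence $\varphi$ translates in polynomial time into a nonrecursive guarded program $P_\varphi$ whose unique answer set contains the atom $\mathit{yes}$ iff $\varphi$ holds. One introduces a predicate for each subformula and guards the Boolean steps by the guard of the enclosing quantifier. Let $\Sigma_\varphi$ contain the axiom $R\sqsubseteq R$ for each predicate $R$ of $\varphi$.

**Theorem 5.** *The following problem is 2-EXPTIME-complete, and EXPTIME-complete for bounded arity. Given finitely ambiguous g-hybrid knowledge bases $(\Sigma,P_1),\dots,(\Sigma,P_r)$ and an integer polynomial $F$, written as a sum of monomials with unary exponents, does*

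$$F(\#_{P_1}(I),\dots,\#_{P_r}(I))=0$$

*hold for every model $I$ of $\Sigma$?*

*Proof.* For each monomial, take the union of $\Phi_0(\Sigma)$ with the corresponding numbers of copies of the $P_i$, renamed apart. This program is finitely ambiguous. Its number of answer sets is the value of the monomial on models of $\Sigma$, and zero elsewhere. Corollary 1 turns the question into a linear identity between unambiguous systems on connected networks. Theorem 4 and the size bounds in Section 4.2 give membership.

For hardness, $P_\varphi\cup\{\leftarrow \mathit{yes}\}$ never has more than one answer set. It has exactly one over every model of $\Sigma_\varphi$ iff $\varphi$ is unsatisfiable. ∎

Following Janhunen (2006), call $(\Sigma,P)$ and $(\Sigma,Q)$ *visibly equivalent* for a set $V$ of rule predicates if, over each model of $\Sigma$, some bijection between their answer sets preserves the atoms with predicates in $V$.

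**Corollary 2.** *Each of the following problems is 2-EXPTIME-complete, and EXPTIME-complete for bounded arity:*

1. *whether a g-hybrid knowledge base is finitely ambiguous;*
2. *whether a g-hybrid knowledge base has exactly one answer set over every model of its ontology;*
3. *whether two g-hybrid knowledge bases with the same ontology, at least one of them finitely ambiguous, are visibly equivalent.*

*Proof.* (1) Take $P_\Sigma$ and a copy of it with primed rule predicates. Add $\mathit{named}(c)\leftarrow$ for each constant. For each rule predicate $p$, add

$$
\begin{aligned}
&\leftarrow p(\vec X),\ \mathit{named}(X_1),\dots,\mathit{named}(X_k),\ \mathit{not}\ p'(\vec X)\\
\mathit{diff}&\leftarrow p(\vec X),\ \mathit{not}\ p'(\vec X)
\end{aligned}
$$

and the same rules with $p$ and $p'$ exchanged. By Theorem 1, finite ambiguity fails iff some answer set contains $\mathit{diff}$.

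Replace each free rule for $q(\vec t\,)$ by $q(\vec t\,)\leftarrow g(\vec t\,)$, with a new input predicate $g$. As the new predicates range over all relations, the same answer sets arise, and now they are anchored. By Theorem 2 and lifting to covering trees, it remains to test whether a type containing $\mathit{diff}$ is realizable. Lemma 2 does this.

For hardness, add $q(X)\lor \mathit{not}\ q(X)\leftarrow \mathit{yes}$ to $P_\varphi$. By Theorem 1, the resulting knowledge base is finitely ambiguous iff $\varphi$ is unsatisfiable.

(2) Reject if finite ambiguity fails. Otherwise apply Theorem 5 with $F(x)=x-1$. Hardness was shown there.

(3) Reject unless both are finitely ambiguous. For each $p\in V$, introduce a new input predicate $\bar p$ that is unconstrained by $\Sigma$. Add to both programs the constraints $\leftarrow p(\vec X),\mathit{not}\ \bar p(\vec X)$ and $\leftarrow \bar p(\vec X),\mathit{not}\ p(\vec X)$. Visible equivalence now says that the numbers of answer sets agree over all expanded models, which is decided as in Theorem 5. For hardness, compare $P_\varphi\cup\{\leftarrow\mathit{yes}\}$ with the empty program for $V=\emptyset$. ∎

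Positivity of the number of answer sets costs a further exponential.

**Theorem 6.** *For finitely ambiguous g-hybrid knowledge bases $(\Sigma,P)$, it is 3-EXPTIME-complete to decide whether $P$ has an answer set over every model of $\Sigma$. Without finite ambiguity, the problem is undecidable.*

*Proof.* *Membership.* By Corollary 1, a counterexample exists iff some connected network has a solution for one of the systems $\mathcal A_{\Phi_0(\Sigma),Z}$ and for none of the systems $\mathcal A_{P_\Sigma,Z}$. This can be read from the profiles, which Lemma 4 computes in triply exponential time.

*Hardness.* By Chandra et al. (1981), 3-EXPTIME equals alternating doubly exponential space. Consider an alternating machine that always halts and uses space $W=2^{2^n}$, with $n$ polynomial in the input length.

A configuration is a word of length $W$, with the state attached to the scanned symbol. It has a successor in each direction $d\in\{0,1\}$. Symbol $i$ of that successor is $\delta_d(x)$, where $x$ is the *window* of symbols $i-1,i,i+1$, with end markers outside the word. Halting configurations repeat. The input is accepted iff there is an infinite tree of nonrejecting configurations, starting at the initial one, with a successor of each existential configuration and both successors of each universal one.

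The ontology uses a binary role $\mathit{next}$, an $(n+1)$-ary role $\mathit{bit}$, constants $0,1,o$, and a concept $\mathit{First}$. It also has concepts $\mathit{Win}_x$ for windows, $\mathit{Dir}_d$ for directions, and concepts for states. Besides $\mathit{bit}\sqsubseteq\mathit{bit}$ and $\{0\}\sqsubseteq\neg\{1\}$, polynomially many $\mathcal{ALC}$ axioms with the nominal $\{o\}$ state the following.

- Each element has a $\mathit{next}$-successor and exactly one window, direction and nonrejecting state. If the centre of its window is scanned, the two states coincide.
- Along an edge into an element outside $\mathit{First}$, the windows overlap properly, and direction and state are unchanged.
- An element has a left end marker iff it is in $\mathit{First}$. An edge enters $\mathit{First}$ iff its source has a right end marker.
- An element with a right end marker and a universal state has successors with both directions.
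- The element $o$ is in $\mathit{First}$. Up to the next element of $\mathit{First}$, each path from $o$ spells the input, with the initial state, followed by blanks.

The *address* of an element $a$ is the number whose binary digit at position $\vec b\in\{0,1\}^n$ is given by $\mathit{bit}(a,\vec b)$. For $1\le i\le n$, put $\vec U_i=(B_1,\dots,B_{i-1},0,1,\dots,1)$ and $\vec V_i=(B_1,\dots,B_{i-1},1,0,\dots,0)$. The program checks addresses with the rules

$$
\begin{aligned}
\mathit{pos}(X,Y,\vec0)&\leftarrow \mathit{next}(X,Y)\\
\mathit{pos}(X,Y,\vec V_i)&\leftarrow \mathit{pos}(X,Y,\vec U_i)\\
\mathit{carry}(X,Y,\vec0)&\leftarrow \mathit{next}(X,Y)\\
\mathit{carry}(X,Y,\vec V_i)&\leftarrow \mathit{carry}(X,Y,\vec U_i),\ \mathit{bit}(X,\vec U_i)\\
\mathit{nonzero}(X)&\leftarrow \mathit{pos}(X,Y,\vec B),\ \mathit{bit}(X,\vec B).
\end{aligned}
$$

Four rules guarded by $\mathit{pos}(X,Y,\vec B)$ derive $\mathit{defect}$ if $\mathit{bit}(Y,\vec B)$ is not the exclusive or of $\mathit{bit}(X,\vec B)$ and $\mathit{carry}(X,Y,\vec B)$. Two more derive it if $\mathit{First}(X)$ and $\mathit{nonzero}(X)$ have the same truth value. None of these six rules fires iff addresses increase by one modulo $W$ along all edges and $\mathit{First}$ marks exactly the address zero.

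The remaining rules select one address and compare consecutive configurations there:

$$
\begin{aligned}
\mathit{sel}(\vec B)\lor \mathit{not}\ \mathit{sel}(\vec B)&\leftarrow \mathit{pos}(X,Y,\vec B)\\
\mathit{off}(X)&\leftarrow \mathit{pos}(X,Y,\vec B),\ \mathit{bit}(X,\vec B),\ \mathit{not}\ \mathit{sel}(\vec B)\\
\mathit{off}(X)&\leftarrow \mathit{pos}(X,Y,\vec B),\ \mathit{sel}(\vec B),\ \mathit{not}\ \mathit{bit}(X,\vec B)\\
\mathit{send}_x(Y)&\leftarrow \mathit{next}(X,Y),\ \mathit{Win}_x(X),\ \mathit{not}\ \mathit{off}(X)\\
\mathit{send}_x(Y)&\leftarrow \mathit{next}(X,Y),\ \mathit{send}_x(X),\ \mathit{off}(X)\\
\mathit{defect}&\leftarrow \mathit{send}_x(X),\ \mathit{Win}_y(X),\ \mathit{Dir}_d(X),\ \mathit{not}\ \mathit{off}(X)\\
&\leftarrow \mathit{not}\ \mathit{defect}.
\end{aligned}
$$

The rule for $\mathit{defect}$ is included whenever the centre of $y$ differs from $\delta_d(x)$. The program is guarded. Once one of the $W$ values of $\mathit{sel}$ is fixed, the rest is stratified, so the knowledge base is finitely ambiguous.

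If the addresses are correct, $\mathit{send}_x$ holds at an element with the selected address iff a path of length $W$ leads to it from an element with window $x$. Hence a model has no answer set iff its addresses are correct and all transitions are correct at every address. Unfolding such a model from $o$ gives an accepting tree. Conversely, writing an accepting tree cell by cell gives such a model, with any two distinct elements as $0$ and $1$. So every model has an answer set iff the input is rejected.

*Undecidability.* Lutz et al. (2007) show that, for $\mathcal{ALC}$ ontologies $\Sigma$ and $\Sigma'$, it is undecidable whether every model of $\Sigma$ expands to a model of $\Sigma\cup\Sigma'$ by interpreting the new symbols. Let $P$ contain free rules for the new symbols, nonrecursive definitions of the subconcepts of $\Sigma'$, and constraints for its axioms. The answer sets of $P$ over a model are exactly these expansions. ∎

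## 7 Relation with $\mathcal{DL}$+*log* and other Related Work

In $\mathcal{DL}$+*log* (Rosati 2006), weak safeness confines rule atoms to named individuals. Every guarded program that is weakly safe is therefore finitely ambiguous. By Theorem 1, finite ambiguity is a semantic relaxation of this condition: rule atoms may concern anonymous individuals, as long as the named atoms determine them. The earlier complexity results for guarded open programs (Heymans et al. 2008a; 2008b) concern satisfiability. Heymans et al. (2008a) mention that a notion of equivalence could be developed, and Corollary 2 decides one such notion when a finitely ambiguous knowledge base is involved.

Existence on all inputs is known to be difficult elsewhere. Papadimitriou and Yannakakis (1997) prove it undecidable for fixpoints of Datalog with negation, and Lutz et al. (2007) for expansions of $\mathcal{ALC}$ models. Oudshoorn et al. (2026) obtain decidable static analysis of recursive SHACL under the well-founded semantics, which supplies a single model by construction.

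Having *at most one* answer set is a form of implicit definability. This has been studied for the guarded fragment (Hoogland et al. 1999) and for terminologies (ten Cate et al. 2006), and Benedikt et al. (2019) study interpolation for decidable fixpoint logics. These works suggest deciding "exactly one" by computing an explicit definition and checking that it always works. That approach pays for the size of the definition, and our algorithm performs no such check. Likewise, Theorem 6 shows that the bound of Theorem 5 cannot be extended to arbitrary Boolean combinations of the systems $\mathcal A_{P,Z}$.

The closest algorithmic results concern unambiguous automata. Stearns and Hunt (1985) decide containment on finite words in polynomial time by counting runs, and Seidl (1990) treats finite trees. Bousquet and Löding (2010) handle strongly unambiguous Büchi automata on infinite words. Finite acyclic inputs do not suffice here. A stratified guarded program can require every element to reach an element without successors; it then has one answer set on each finite acyclic graph and none on a cycle. The induction in Theorem 3 deals with cycles of arbitrary shape.

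Several ingredients are borrowed.

- Pairs of a type and a closed set are local SE-models (Turner 2003).
- Lemmas 2 and 4 use the elimination method of Pratt (1979).
- Lemma 3 follows the idea that two disjoint Büchi conditions are separated after boundedly many rounds (Rabin 1970; Kupferman and Vardi 1999).
- Lemma 5 uses the chain cancellation familiar from Möbius functions (Rota 1964).
- Lemma 6 is Dedekind's independence of characters. Algebras of graphs under gluing appear in Freedman et al. (2007).

## 8 Conclusions and Directions for Further Research

For g-hybrid knowledge bases over $\mathcal{DLRO}^{-\{\le\}}$, checking that the rules have exactly one answer set over every model of the ontology has the same complexity as checking satisfiability. Under finite ambiguity, the same holds for polynomial identities between numbers of answer sets and for visible equivalence. Checking that there is always at least one answer set is exponentially harder in that case.

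We do not know whether equality of the numbers of answer sets is decidable when neither knowledge base is finitely ambiguous. Our proof also relies on having at most one positive atom in each head. This makes closed sets closed under intersection, which Lemmas 1 and 5 both need. Disjunctive programs would thus require a different argument, as would ontologies with number restrictions, which are not preserved by the gluing in Theorem 1.
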